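\documentclass[letterpaper,10pt,conference]{ieeeconf}

\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cC}{\mathcal C}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cell}{\overline{\mathcal R}_{\mathcal I}}

\title{\textbf{A Row-Replacement Proof of the Spectral Factorization for Multi-Constraint Safety Filters}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
A control-barrier-function safety filter for a linear system with affine constraints of relative degree one has an affine mode for each active set with independent input gradients. Mousavi, Mestres, and Ames factored the characteristic polynomial of such a mode and deduced a minimum-phase test for its stability. This note derives their factorization, under the same hypotheses, from one observation: in a basis adapted to the active constraints, the filter overwrites some rows of the nominal matrix and keeps the others. The factorization is then the determinant of a block triangular matrix. The same observation gives the minimum-phase test, the location of equilibria, and the tangency of unstable directions. We also give a short direct proof of their theorem that a strict common quadratic Lyapunov function for the modes implies global exponential stability in the safe set. As in their work, this second result assumes that the origin is strictly safe and that the filter is feasible, with independent active constraints, throughout that set.
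\end{abstract}

\section{Introduction}

A safety filter built from control barrier functions (CBFs) solves a quadratic program (QP) to find the safe input nearest to a nominal one \cite{ames2017}. For a linear plant with several affine constraints, the result is a piecewise-affine system whose modes need not inherit nominal stability. Mousavi, Mestres, and Ames \cite{mma2026} determined which modes do. For constraints of relative degree one whose active input gradients are independent, their spectral theorem \cite[Thm.~1]{mma2026} factors the characteristic polynomial of a mode through a square transfer matrix. This note asks how little is needed to prove that theorem.

The proof in \cite{mma2026}, like the earlier single-constraint argument in \cite{mestres2026}, regards a mode as a low-rank perturbation of the nominal matrix. It applies the matrix determinant lemma and then uses a resolvent identity to produce a cancellation. The minimum-phase test \cite[Cor.~1]{mma2026} takes two more steps, a Schur complement and a polynomial continuation across the nominal spectrum. Equilibria and unstable directions are handled by separate computations. For global exponential stability (GES), \cite[Thm.~2]{mma2026} invokes the convergence theory of piecewise-affine systems \cite{pavlov2007}, as do the single-constraint results in \cite{mestres2026,lawan2026}.

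The ingredients used here are classical. Our basis is that of the relative-degree-one normal form \cite{isidori1995}, and the description of zeros as eigenvalues of a reduced matrix is found in \cite{kouvaritakis1976}. For a single CBF, normal forms are used in \cite{choi2025} and, at full relative degree, in \cite{lawan2026}. Replacing rows of a matrix and multiplying by the original inverse is a standard route to Cramer's rule and Jacobi's identity for complementary minors; see \cite[Sec.~0.8]{horn2013} for these identities. Our stability proof is a variant of the line-segment argument of \cite{pavlov2005}, which also appears in \cite[Cor.~5]{mma2026}. The idea of passing from bounds for each active set to a global bound along a segment was used earlier for Lipschitz estimates \cite{hager1979}.

The results below are those of \cite{mma2026}, and the contribution is their derivation. We first prove the factorization from a single triangular matrix identity, with no auxiliary lemma, and obtain the minimum-phase test in the same basis (Thm.~\ref{thm:factor}, Cor.~\ref{cor:zeros}). We then read off the geometry of the active faces (Prop.~\ref{prop:faces}). Finally, under the standing assumptions of Sec.~\ref{sec:filter}, we prove the GES theorem by examining one scalar function on a ray (Thm.~\ref{thm:ges}). The recession-cone and region-wise LaSalle certificates of \cite{mma2026} are not revisited.

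\section{Setting and Structure of the Modes}

\textbf{Notation.}
We use $I_k$, or simply $I$, for an identity matrix, and $*$ for a block whose value is irrelevant. The symbols $\succ$ and $\preceq$ refer to the semidefinite order, while vector inequalities hold entrywise. We set $\|z\|_G^2:=z^\top Gz$. An empty matrix has determinant one.

\subsection{Plant, Constraints, and Filter}
\label{sec:filter}

Let $\dot x=Ax+Bu$ with $x\in\mathbb R^n$ and $u\in\mathbb R^m$. The nominal input is $-Kx$, and $A_0:=A-BK$ is Hurwitz. The safe set is
\[
\cC:=\{x: h_i(x):=c_i^\top x+d_i\ge0,\ i=1,\dots,p\},
\]
where $d_i>0$ and $c_i^\top B\ne0$. Given $G\succ0$ and $\alpha>0$, the filter applies
\begin{equation}
\begin{aligned}
u^\star(x):=\arg\min_u\ &\tfrac12\|u+Kx\|_G^2\\
\text{s.t. }&c_i^\top(Ax+Bu)\ge-\alpha h_i(x)\quad\forall i.
\end{aligned}
\label{eq:qp}
\end{equation}
The closed loop is $\dot x=f(x):=Ax+Bu^\star(x)$.

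For an index set $\cI$, let $C_\cI$ have columns $c_i$ and let $d_\cI$ have entries $d_i$, $i\in\cI$. Let $\cI(x)$ index the constraints of \eqref{eq:qp} that are tight at $u^\star(x)$. Following \cite{mma2026}, we assume that, at every $x\in\cC$, the QP is feasible and $B^\top C_{\cI(x)}$ has independent columns. We write $\cJ:=\{\cI(x):x\in\cC\}$, and call the closure $\cell$ of $\{x\in\cC:\cI(x)=\cI\}$ a \emph{cell}. The cells are finitely many closed sets with union $\cC$.

\subsection{Affine Dynamics on Each Cell}

We recall the standard explicit solution of \eqref{eq:qp}; cf.\ \cite{bemporad2002,mma2026}. Put
\[
M:=BG^{-1}B^\top,\qquad S_\cI:=C_\cI^\top MC_\cI.
\]
The matrix $S_\cI$ is nonsingular exactly when $B^\top C_\cI$ has independent columns. In that case, define
\begin{equation}
\begin{gathered}
\Pi_\cI:=MC_\cI S_\cI^{-1},\qquad \tilde b_\cI:=-\alpha\Pi_\cI d_\cI,\\
\tilde A_\cI:=A_0-\Pi_\cI C_\cI^\top(A_0+\alpha I),
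\end{gathered}
\label{eq:mode}
\end{equation}
with $\tilde A_\emptyset:=A_0$ and $\tilde b_\emptyset:=0$. Where $\cI(x)=\cI$, the Karush--Kuhn--Tucker (KKT) conditions give
\begin{align*}
u^\star&=-Kx+G^{-1}B^\top C_\cI\mu,\\
\mu&=-S_\cI^{-1}\big(C_\cI^\top(A_0+\alpha I)x+\alpha d_\cI\big)\ge0.
\end{align*}
These affine functions of $x$ still satisfy the KKT conditions on the closure, and the conditions are sufficient for optimality. Therefore
\begin{equation}
f(x)=\tilde A_\cI x+\tilde b_\cI,\qquad x\in\cell,\ \cI\in\cJ.
\label{eq:pwa}
\end{equation}
Since the cells form a finite closed cover, $f$ is continuous on $\cC$. Also $f(0)=0$, because $u=0$ is feasible at $x=0$ and has zero cost.

Solutions starting in $\cC$ stay there, since $\dot h_i\ge-\alpha h_i$. Their existence, which is part of the setting of \cite{mma2026}, follows from Nagumo's theorem \cite{aubin1991}: if a continuous field on a closed convex set lies in the tangent cone at every point, then a solution in that set starts from each point, and bounded solutions extend to all $t\ge0$.

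\subsection{Spectral Factorization by Row Replacement}
\label{sec:spectral}

This subsection uses only the formulas \eqref{eq:mode}. Fix $\cI\neq\emptyset$, let $k:=|\cI|$, and drop the subscript $\cI$. The square system
\[
\Sigma:\quad \dot x=A_0x+MCv,\qquad y=C^\top x
\]
has transfer matrix and system matrix
\begin{align*}
F(\lambda)&:=C^\top(\lambda I-A_0)^{-1}MC,\\
\cZ(\lambda)&:=\begin{bmatrix}\lambda I-A_0&-MC\\ C^\top&0\end{bmatrix}.
\end{align*}
We are free to choose the state basis. Indeed, replacing $(A_0,B,C^\top)$ by $(T^{-1}A_0T,T^{-1}B,C^\top T)$ preserves $S$ and $F$, sends $\Pi$ to $T^{-1}\Pi$, and replaces $\tilde A$ and $\cZ(\lambda)$ by similar matrices.

\begin{theorem}[{\cite[Thm.~1]{mma2026}}]
\label{thm:factor}
If $S$ is nonsingular and $\lambda\in\mathbb C$ is not an eigenvalue of $A_0$, then
\begin{equation}
\det(\lambda I-\tilde A)=\det(\lambda I-A_0)\,\frac{(\lambda+\alpha)^k}{\det S}\,\det F(\lambda).
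\label{eq:factor}
\end{equation}
\end{theorem}

\begin{proof}
Since $C^\top\Pi=I_k$, the columns of $\Pi$ followed by a basis of $\ker C^\top$ form a basis of $\mathbb R^n$. In this basis $C^\top=\Pi^\top=[\,I_k\ \ 0\,]$. Thus \eqref{eq:mode} says that \emph{$\lambda I-\tilde A$ is $\lambda I-A_0$ with its first $k$ rows replaced by $(\lambda+\alpha)C^\top$.}

Multiply on the right by $(\lambda I-A_0)^{-1}$, whose leading $k\times k$ block is $C^\top(\lambda I-A_0)^{-1}\Pi=F(\lambda)S^{-1}$. The rows that were kept become rows of the identity, so
\[
(\lambda I-\tilde A)(\lambda I-A_0)^{-1}
=\begin{bmatrix}(\lambda+\alpha)F(\lambda)S^{-1}&*\\0&I_{n-k}\end{bmatrix}.
\]
Taking determinants gives \eqref{eq:factor}.
\end{proof}

We call the basis in this proof \emph{adapted}. In block form, the row replacement reads
\begin{equation}
A_0=\begin{bmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{bmatrix},\qquad
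\tilde A=\begin{bmatrix}-\alpha I_k&0\\A_{21}&A_{22}\end{bmatrix}.
\label{eq:blocks}
\end{equation}
It yields the minimum-phase test without excluding any value of $\lambda$ along the way.

\begin{corollary}[{\cite[Cor.~1]{mma2026}}]
\label{cor:zeros}
If $S$ is nonsingular, then
\begin{equation}
\det(\lambda I-\tilde A)=\frac{(\lambda+\alpha)^k}{\det S}\det\cZ(\lambda),
\qquad\forall\lambda\in\mathbb C.
\label{eq:zeros}
\end{equation}
Hence the spectrum of $\tilde A$, with multiplicity, consists of $k$ copies of $-\alpha$ and the finite invariant zeros of $\Sigma$, that is, the roots of $\det\cZ$. The matrix $\tilde A$ is Hurwitz exactly when $\Sigma$ is minimum phase, meaning that these zeros all have negative real part.
\end{corollary}

\begin{proof}
In the adapted basis, $MC=\Pi S$ gives
\[
\cZ(\lambda)=\begin{bmatrix}*&*&-S\\ *&\lambda I-A_{22}&0\\ I_k&0&0\end{bmatrix}.
\]
Exchanging the outer block columns makes this matrix block triangular, and the resulting sign $(-1)^k$ cancels that of $\det(-S)$. Thus $\det\cZ(\lambda)=\det S\,\det(\lambda I-A_{22})$. By \eqref{eq:blocks}, $\det(\lambda I-\tilde A)=(\lambda+\alpha)^k\det(\lambda I-A_{22})$, which proves \eqref{eq:zeros}. The other claims follow by comparing roots and using $\alpha>0$.
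\end{proof}

\begin{remark}
The determinant lemma, the resolvent identity, the Schur complement, and the continuation in $\lambda$ have all been dispensed with. Each factor also has a visible source: $(\lambda+\alpha)^k$ comes from the $k$ overwritten rows, and the zeros come from the surviving block $A_{22}$, which does not involve $\alpha$.
\end{remark}

\section{Geometry of the Active Faces}

The first block row of \eqref{eq:blocks} also contains the three geometric results \cite[Props.~1--2, Cor.~3]{mma2026}.

\begin{proposition}
\label{prop:faces}
Under the assumptions of Sec.~\ref{sec:filter}, let $\cI\in\cJ$ be nonempty and set $e:=C_\cI^\top x+d_\cI$. Then:
\begin{enumerate}
\item $\dot e=-\alpha e$ while a trajectory lies in $\cell$;
\item $e=0$ at every equilibrium in $\cell$;
\item if $\tilde A_\cI v=\lambda v$ with $v\in\mathbb C^n$ and $\lambda\ne-\alpha$, then $C_\cI^\top v=0$.
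\end{enumerate}
\end{proposition}

\begin{proof}
The first $k$ adapted coordinates of $x$ are $y=C_\cI^\top x$. By \eqref{eq:mode} and \eqref{eq:blocks}, the first block row of \eqref{eq:pwa} is $\dot y=-\alpha(y+d_\cI)$, which gives 1) and 2). The first block row of $\tilde A_\cI v=\lambda v$ is $-\alpha C_\cI^\top v=\lambda C_\cI^\top v$, which gives 3).
\end{proof}

\section{Exponential Stability Under Switching}

We now pass from a single mode to the whole closed loop. A common quadratic Lyapunov function (CQLF) constrains the matrices $\tilde A_\cI$, so the task is to account for the offsets $\tilde b_\cI$. They cancel whenever two points of one cell are compared, and a single such comparison suffices. The case $\epsilon>0$ below is \cite[Thm.~2]{mma2026}, and the case $\epsilon=0$ is \cite[Cor.~5]{mma2026}.

\begin{theorem}
\label{thm:ges}
Under the assumptions of Sec.~\ref{sec:filter}, let $P\succ0$ and $\epsilon\ge0$ satisfy
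\begin{equation}
P\tilde A_\cI+\tilde A_\cI^\top P\preceq-\epsilon I,\qquad\forall\cI\in\cJ.
\label{eq:cqlf}
\end{equation}
Then $V(x):=x^\top Px$ satisfies $\dot V(x)\le-\epsilon\|x\|^2$ on $\cC$. If $\epsilon>0$, the origin is GES in $\cC$.
\end{theorem}

\begin{proof}
Fix $x\in\cC$. The segment from $0$ to $x$ lies in $\cC$, so
\[
g(s):=2x^\top Pf(sx)+\epsilon s\|x\|^2
\]
is continuous on $[0,1]$, with $g(0)=0$. Let $\sigma$ be the largest $s\in[0,1]$ with $g(s)\le0$, and suppose that $\sigma<1$. The cells that miss $\sigma x$ have closed union. Hence, for $s$ slightly larger than $\sigma$, a cell $\cell$ containing $sx$ also contains $\sigma x$. By \eqref{eq:pwa} and \eqref{eq:cqlf},
\[
g(s)=g(\sigma)+(s-\sigma)\,x^\top\big(P\tilde A_\cI+\tilde A_\cI^\top P+\epsilon I\big)x\le0,
\]
contrary to the choice of $\sigma$. Thus $g(1)\le0$, which is the inequality $\dot V(x)\le-\epsilon\|x\|^2$.

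Let $a$ and $b$ be the smallest and largest eigenvalues of $P$. Then $\dot V\le-(\epsilon/b)V$, so every solution starting in $\cC$ obeys
\[
\|x(t)\|\le\sqrt{b/a}\;e^{-\epsilon t/(2b)}\|x(0)\|.
\]
It is therefore bounded and defined for all $t\ge0$. For $\epsilon>0$, this estimate is GES.
\end{proof}

\begin{remark}
No theorem on convergent systems is invoked. Compared with the segment argument in \cite[Cor.~5]{mma2026}, the proof also avoids dividing the segment into regions and summing increments. It needs the cells to be closed and finite in number, and does not use their polyhedral shape.
\end{remark}

\section{An Illustrative Example}

We close by locating an unstable eigenvalue through row replacement.

\begin{example}
Take the unstable mode of \cite[Ex.~1]{mma2026}, for which $G=\alpha=1$ and
\[
A_0=\begin{bmatrix}-2&-1\\-1&-3\end{bmatrix},\quad
B=\begin{bmatrix}1\\1\end{bmatrix},\quad
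C=\begin{bmatrix}1\\-3/2\end{bmatrix}.
\]
Here $S=1/4$, and an adapted basis consists of $\Pi=(-2,-2)^\top$ and $(3,2)^\top\in\ker C^\top$. In that basis,
\[
A_0=\begin{bmatrix}-6&11/2\\-2&1\end{bmatrix},\qquad
\tilde A=\begin{bmatrix}-1&0\\-2&1\end{bmatrix}.
\]
The nominal matrix is Hurwitz despite $A_{22}=1$, owing to the coupling in its first row. The filter overwrites that row and leaves the eigenvalues $-1$ and $1$. The latter is the zero of $F(\lambda)=\tfrac14(\lambda-1)/(\lambda^2+5\lambda+5)$, in agreement with \eqref{eq:factor}.
\end{example}

\section{Conclusions}

For a linear plant with affine constraints of relative degree one, an active set with independent input gradients acts on the nominal matrix by a row replacement in a suitable basis. This accounts for the spectral factorization, the minimum-phase test, and the active-face geometry of \cite{mma2026}. Under the standing assumptions of that paper, its CQLF theorem follows from comparing two nearby points on a ray.

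\end{document}
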